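# The cost of ignoring locations in nonparametric spatial regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** RF-GLS estimates a non-linear covariate effect in a spatial mixed model by growing a random forest with a generalized least squares loss. It outperforms the ordinary forest in simulations, but its theory shows only that both are consistent. We study Matérn errors on a fixed domain of dimension $d\ge2$. For every smoothness $\nu$ and every nugget, we determine the minimax rate, up to a factor $n^{o(1)}$, over all estimators that do not use the locations. For a Lipschitz effect of $D$ covariates and no nugget, the rate is $n^{-2/(D+a)}$ with $a=\min\{2,(2\nu+d)/\min(\nu,1)-3\}$. This is the rate for independent errors, except in the plane for $2/3<\nu<3/2$. We then show that a suitably tuned greedy RF-GLS beats every such estimator by a power of $n$ whenever the nugget is absent or polynomially small. The lower bound rests on new estimates for the occupation density of a Gaussian field. In particular, this density has finite Fisher information when $\nu<d/3$.

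Keywords: Spatial, random forests, generalized least squares, infill asymptotics, local time, minimax rate.

## 1 Introduction

A standard model for a response $Y$, observed with covariates $X$ at a location $\ell$, is
$$Y=m(X)+w(\ell)+\text{error},$$
where $w$ is a Gaussian process (GP). The function $m$ is often estimated by passing the pairs $(X_i,Y_i)$ to a random forest (RF; Breiman, 2001) or another general-purpose learner. The locations enter only afterwards, when the residuals are kriged. We call such an estimator of $m$ *location-blind*.

Saha, Basu and Datta (2023) argued that this practice wastes information. Their method, RF-GLS, chooses both splits and leaf values by generalized least squares (GLS). In simulations on the unit square it is much more accurate than RF. Their theorem, for errors on a one-dimensional lattice, is that RF-GLS is consistent. The same theorem makes RF consistent, so it does not explain the advantage.

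Related results do not settle the comparison. Zhan and Datta (2023) give upper bounds for GLS neural networks when the error covariance has eigenvalues bounded above and below. Young and Bühlmann (2025) prove variance reductions for honest forests on independent clusters. Yang (2001) and Kulik and Raimondo (2009) show that, under random design, long-range dependence leaves the rate for the shape of $m$ unchanged. In linear regression, strong correlation is known to make GLS very accurate (Jones, Finn and Hengartner, 2008).

To prove that ignoring the locations is costly, one needs a lower bound. We prove one for all location-blind estimators at once, so it covers RF under any tuning. The difficulty is that a location-blind analyst does not face Gaussian noise. Given the surface $w$, the spatial errors are independent draws from the distribution of the values of $w$ over the domain, called its *occupation measure*. Its density can be rough, and rough error densities allow fast estimation (Ibragimov and Has'minskii, 1981; Baraud, Birgé and Sart, 2017). The question is therefore how much information this random density carries about a shift.

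### 1.1 Theoretical contributions

(i) ***The minimax rate without locations:*** Theorem 3.1 gives the exponent for every $d\ge2$, $\nu>0$ and nugget. It is not monotone in $\nu$. For all half-integer $\nu$, including the exponential covariance, it equals the exponent for independent errors. In the plane with $2/3<\nu<3/2$, an explicit location-blind estimator does better.

(ii) ***A provable advantage for RF-GLS:*** Theorem 3.2 bounds the risk of greedy RF-GLS with a dense working precision matrix and contrast resampling. Up to logarithms, it is the usual bias–variance bound with the spatial variance replaced by $n^{-2\nu/d}$. Corollary 3.1 deduces a polynomial separation from all location-blind methods.

(iii) ***Hellinger regularity of occupation densities:*** The smoothness of Gaussian local times is classical (Berman, 1973; Pitt, 1978; Geman and Horowitz, 1980). We need the smoothness of their square roots, which also depends on the levels where they are small. Propositions 4.1 and 4.2 supply the required estimates. To our knowledge, Proposition 4.1 is new even for the exponential covariance.

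Section 2 describes the estimators and Section 3 states the results. Section 4 outlines the proofs, and Section 5 discusses their scope. Complete proofs are in the Supplementary Materials.

### Notations

We write $L=\log n$, $|A|$ for volume, and $\varphi_\sigma$ for the $N(0,\sigma^2)$ density. The Fisher information of a density is $I(f)=\int f'^2/f$. The squared Hellinger distance is $\int(\sqrt f-\sqrt g)^2$. Fourier transforms are $\widehat\mu(\xi)=\int e^{i\xi y}\mu(dy)$.

Constants $c,C>0$ may change from line to line and never depend on $n$, $\tau$ or $m$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of the small parameter in use, such as $1/n$ or $t$.

## 2 Method

### 2.1 The spatial mixed model on a fixed domain

We observe
$$Y_i=m(X_i)+w(\ell_i)+\epsilon_i^*,\qquad i=1,\dots,n,\tag{1}$$
with $X_i\in[0,1]^D$, $\ell_i\in\mathcal S=[0,1]^d$ and $\epsilon_i^*\sim N(0,\tau^2)$. On a fixed domain the intercept of $m$ cannot be separated from $w$. We therefore use the loss
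$$\mathrm{ISE}(\hat m,m)=\min_{c\in\mathbb R}\int(\hat m-m-c)^2dx .$$

An estimator is *location-blind* if it is a function of $(X_i,Y_i)_{i\le n}$ and independent randomization. It may know $\tau$ and the covariance function of $w$.

Every estimate we construct is finally centred to have integral zero and truncated to $[-D,D]$. For a forest, this is done tree by tree.

### 2.2 Revisiting the RF-GLS algorithm

Let $\nu$ be the Matérn smoothness of $w$. We use the working covariance
$$\Sigma=\mathbf C+s^2\mathbf I,\qquad s^2=\tau^2+n^{-2\nu/d}.\tag{2}$$
Here $\mathbf C$ is a Matérn covariance matrix with smoothness $\nu$ and any fixed variance and range. These two parameters need not be correct.

A tree uses the weight matrix $\Sigma^{-1}$, or its contrast-resampled version $\Sigma^{-\top/2}\mathbf N\Sigma^{-1/2}$, where $\mathbf N$ is a diagonal matrix of bootstrap counts. For a partition $\mathcal P$ into boxes, $\hat m_{\mathcal P}$ is a GLS fit among the functions constant on its cells.

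Cuts lie at midpoints of consecutive sample values of a covariate, and all $D$ covariates are searched. A cut is *admissible* if both children contain at least $k$ points. A leaf is split by the admissible cut that most reduces the GLS loss of the current partition. This is the DART criterion of Saha, Basu and Datta. The tree grows in rounds $r=1,2,\dots$ until no admissible cut remains. We consider two schedules.

- *Level order.* Each round splits every leaf that has an admissible cut. This is the original schedule.
- *Size order.* Round $r$ splits only those among them with more than $n(1-1/L)^r$ points.

For ordinary least squares trees the two schedules give the same tree. For GLS trees they can differ, because the criterion is global. The forest $\hat m_{\rm GLS}$ is the average of any number of trees.

### 2.3 A location-blind estimator that benefits from the correlation

Partition $[0,1]^D$ into cubes of side $h$. The *regressogram* averages the responses over each cube. We refine it repeatedly with an estimated score function, in the spirit of Stone (1975).

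One refinement of an estimate $\tilde m$ at scale $t$ uses two fresh batches of data.

1. Form $U_i=Y_i-\tilde m(X_i)+tZ_i$, with independent standard normal $Z_i$.
2. Let $\psi(y)$ be the average of $-\kappa_t'(y-U_i)$ over the first batch, where $\kappa_t(y)=\sin(y/t)/(\pi y)$.
3. Add to $\tilde m$ the regressogram of the values $\psi(U_i)/\|\psi\|_2^2$ from the second batch.

Section S3.2 specifies $h$ and the sequence of scales.

## 3 Rates of convergence

### 3.1 Assumptions

**Assumption 1** (Sampling). $d\ge2$, and $\tau\in[0,1]$ may depend on $n$. The $X_i$ and the $\ell_i$ are uniformly distributed. All the $X_i$, $\ell_i$, $\epsilon_i^*$ and the field $w$ are independent.

**Assumption 2** (Matérn-type field). $w$ is a centred stationary GP on $\mathbb R^d$ with spectral density $\varrho(\omega)\asymp(1+|\omega|)^{-2\nu-d}$, for some $\nu>0$.

**Assumption 3** (Lipschitz mean). $m$ belongs to the class $\mathcal M$ of functions with $|m|\le D$ and $|m(x)-m(x')|\le\|x-x'\|_1$.

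Greedy splitting needs one more condition when $D\ge2$. Let $m_A$ and $\mathrm{osc}(A)$ be the mean and the oscillation of $m$ on a box $A$. A cut of $A$ into $A'$ and $A''$, with volume fractions $q$ and $1-q$, has population gain
$$\Delta=|A|\,q(1-q)\,(m_{A'}-m_{A''})^2 .$$

**Assumption 4** (Impurity decrease). For some $\lambda>0$, every box $A$ has a cut with $\Delta\ge\lambda|A|\,\mathrm{osc}(A)^2$.

This is the sufficient impurity decrease condition of Chi et al. (2022), with the squared oscillation in place of the variance. Let $\mathcal M_\lambda$ be the class satisfying Assumptions 3 and 4. For $\lambda\le1/(64D^2)$ it contains
$$\mathcal M_+=\{m\in\mathcal M:\ 1/2\le\partial_jm\le1\text{ a.e., for all }j\}.$$
Indeed, halving the longest side, of length $h$, gives $\Delta\ge|A|h^2/64$, while $\mathrm{osc}(A)\le Dh$. Additivity is not required.

### 3.2 Main results

Define
$$a_0=\frac{2\nu+d}{\min(\nu,1)}-3,\qquad a=\min(2,a_0),$$
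$$r_n(b)=\Big(\frac{\tau^{2-b}}{n}\Big)^{2/(D+2)}+n^{-2/(D+b)} .$$
Thus $a_0=d/\nu-1$ for $\nu\le1$, and $a_0=2\nu+d-3$ for $\nu\ge1$. We always have $1\le a\le2$.

**Theorem 3.1** (Minimax rate without locations). Let Assumptions 1 and 2 hold.

(a) For every $b\in(0,a)$ there is $c>0$ such that every location-blind estimator satisfies
$$\sup_{m\in\mathcal M_+}\mathbb E\,\mathrm{ISE}(\hat m,m)\ge c\,r_n(b).$$
If $\nu<d/3$, this also holds for $b=2$.

(b) For every $\eta>0$ there is a location-blind estimator with
$$\sup_{m\in\mathcal M}\mathbb E\,\mathrm{ISE}(\hat m,m)\le Cn^{\eta}\,r_n(a).$$

The location-blind minimax risk is therefore $r_n(a)\,n^{o(1)}$ over every class between $\mathcal M_+$ and $\mathcal M$.

**Theorem 3.2** (Risk of RF-GLS). Let Assumptions 1–4 hold and let $L^{11}\le k\le n$. In size order,
$$\mathbb E\,\mathrm{ISE}(\hat m_{\rm GLS},m)\le C\Big\{\Big(\frac kn\Big)^{2/D}+\frac{L^{10}\,(\tau^2+n^{-2\nu/d})}{k}\Big\}.\tag{3}$$
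In level order, (3) holds with the extra term $CL^{10}(k/n)^\theta/k$, where $\theta=\theta(\lambda,D)>0$. If $D=1$, then (3) holds in either order and without Assumption 4.

Taking $k\asymp\max\{L^{11},(s^Dn)^{2/(D+2)}\}$ in (3) gives, up to logarithmic factors,
$$(\tau^2/n)^{2/(D+2)}+n^{-2(1+2\nu/d)/(D+2)}+n^{-2/D}.\tag{4}$$

**Corollary 3.1** (Separation). Let Assumptions 1 and 2 hold, let $\lambda\le1/(64D^2)$, and let $0\le\tau\le n^{-g}$ for some $g>0$. There are $\delta>0$ and a leaf size $k$ for which RF-GLS in size order satisfies
$$\sup_{m\in\mathcal M_\lambda}\mathbb E\,\mathrm{ISE}(\hat m_{\rm GLS},m)\le Cn^{-\delta}\inf_{\hat m\text{ location-blind}}\ \sup_{m\in\mathcal M_\lambda}\mathbb E\,\mathrm{ISE}(\hat m,m).$$
The same holds in level order if $D=1$ or $a=2$, and hence for every half-integer $\nu$.

Kriging the residuals does not repair the loss.

**Corollary 3.2** (Residual kriging). Let $\hat m$ be location-blind, and let $\hat w$ be computed from all the data, including the locations. At a new independent point $(X_0,\ell_0)$, predict $m(X_0)+w(\ell_0)$ by $\hat m(X_0)+\hat w(\ell_0)$. The mean squared error of this predictor obeys the lower bound of Theorem 3.1(a).

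### 3.3 Examples

For $d\ge3$ we have $a=2$ for all $\nu$. In the plane,
$$a=\begin{cases}2,&\nu\le2/3\ \text{ or }\ \nu\ge3/2,\\ 2/\nu-1,&2/3\le\nu\le1,\\ 2\nu-1,&1\le\nu\le3/2.\end{cases}$$

The table lists the exponent $\gamma$ in the risk $n^{-\gamma}$, for $d=2$ and $\tau=0$. The location-blind entries are exact. The RF-GLS entries are those guaranteed by (4).

| $\nu$ | Best blind, $D=1$ | RF-GLS, $D=1$ | Best blind, $D=5$ | RF-GLS, $D=5$ |
|---|---|---|---|---|
| 1/2 | 2/3 | 1 | 2/7 | 2/5 |
| 3/4 | 3/4 | 7/6 | 3/10 | 2/5 |
| 1 | 1 | 4/3 | 1/3 | 2/5 |
| 5/4 | 4/5 | 3/2 | 4/13 | 2/5 |
| 3/2 | 2/3 | 5/3 | 2/7 | 2/5 |
| 5/2 | 2/3 | 2 | 2/7 | 2/5 |

## 4 Outline of the proofs

### 4.1 The occupation density

Let $\mu_w(B)=|\{\ell\in\mathcal S:w(\ell)\in B\}|$. Given $w$, the pairs $(X_i,Y_i)$ form an i.i.d. regression sample with error law $\mu_w*N(0,\tau^2)$. When $\mu_w$ has a density $f$, put
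$$H(u)=\int\big(\sqrt{f(y)}-\sqrt{f(y-u)}\big)^2dy .$$

**Proposition 4.1** (Upper bound on the information). Under Assumption 2 with $d\ge2$, there is an event $\mathcal E$ of positive probability, determined by $w$, on which $f$ exists. For every $b\in(0,a)$,
$$\mathbb E[H(u)1_{\mathcal E}]\le C|u|^b\qquad(u\in\mathbb R).$$
If $\nu<d/3$, then $f$ exists almost surely, $\mathbb E\,I(f)<\infty$, and the bound holds with $b=2$.

For rough fields we reveal $w$ one scale at a time, as in Kahane's (1985) construction of multiplicative chaos. The conditional occupation densities form a martingale, and we bound the growth of its Fisher information.

A differentiable field has, with positive probability, no critical point in $\mathcal S$. These realizations determine the rate when $\nu>1$, which is why $a$ increases again beyond $\nu=1$. For them, the second moment of $\widehat\mu_w$ is governed by one large jump of a compound Poisson vector.

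**Proposition 4.2** (Lower bound on the information). Let Assumption 2 hold with $\nu<d$, and let $\eta>0$. W.o.p. as $t\to0$,
$$\sup_y\mu_w([y,y+t])\le t^{1-\eta},\qquad \int_{1/(2t)}^{1/t}|\widehat\mu_w(\xi)|^2d\xi\ge t^{a_0+\eta}.$$

Proposition 4.1 and Assouad's lemma give Theorem 3.1(a). Proposition 4.2 shows that each refinement in Section 2.3 halves the error, which gives Theorem 3.1(b).

### 4.2 Approximation and estimation error of RF-GLS

Because the covariates are independent of the locations, the normalized GLS inner product concentrates around the ordinary covariance of functions of $X$. We prove this uniformly over tree partitions. Cells are grouped by magnitude, as in discrepancy proofs of spectral gaps (Bilu and Linial, 2006).

It follows that DART makes a nearly optimal population cut, except in cells of small total importance. Nearly optimal cuts keep the oscillation of $m$ on a cell $A$ below $C|A|^{1/D}$, which gives the bias term in (3). For sharp rates of greedy trees with independent errors, see Xu, Cai and Tan (2026).

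## 5 Discussion

Under dense sampling, GLS removes nearly all of the spatial variance from the risk of a forest. No location-blind method can do so, even if it knows the covariance function. For the exponential covariance, Theorem 3.1(a) gives the floor $cn^{-2/(D+2)}$ however small the nugget is.

The results have limits.

- For a fixed positive nugget, our two bounds have the same exponent in $n$. They differ in their dependence on $\tau$, and the logarithms in (3) prevent a comparison of constants.
- The covariates are independent of the locations, as in Saha, Basu and Datta.
- The comparison is in worst-case risk.
- Theorem 3.2 searches all covariates at each split and takes $\nu$ and $\tau$ as known.
- The lower bound does not apply to forests that use coordinates or distances as features (Hengl et al., 2018). We do not claim that (4) is optimal among methods that use the locations.

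---

# Supplementary Materials

## S1 Proof of Proposition 4.1

Since $H\le2$, it suffices to treat small $|u|$.

### S1.1 Rough fields: $\nu\le1$ or $\nu<d/3$

Here $\mathcal E$ has probability one.

**A martingale.** Let $K$ be a smooth positive definite function supported in the unit ball, with $K(0)=1$. Let $v_1,v_2,\dots$ be independent stationary GPs with covariances $c\,2^{-2j\nu}K(2^j\,\cdot)$. The Fourier transform of $K$ decays rapidly, so for small $c$ their spectral densities sum to at most $\varrho$. We may therefore write
$$w=W_0+\sum_{j\ge1}v_j,$$
with $W_0$ an independent stationary GP. Put $W_j=W_0+v_1+\dots+v_j$ and $\sigma_j^2=\sum_{i>j}\mathrm{Var}\,v_i(0)\asymp2^{-2j\nu}$. Define
$$f_j(y)=\int_{\mathcal S}\varphi_{\sigma_j}(y-W_j(\ell))\,d\ell .$$

Let $\mathbb E_j$ denote expectation given $W_0,v_1,\dots,v_j$. For each $y$, both $f_j(y)$ and $f_j'(y)$ are martingales. Moreover, $\mathbb Ef_j$ is the normal density of $w(0)$. By Jensen's inequality,
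$$\sup_j\mathbb E\int f_j^\eta<\infty\qquad(0<\eta<1).\tag{S1}$$

Fix $j$ and $y$. Write $\sigma=\sigma_{j+1}$ and $\vartheta=2^{-jd}/\sigma\asymp\sigma^{d/\nu-1}$. Values of $v_{j+1}$ at distance more than $2^{-j}$ are independent. So if $F_\ell$ is a function of $W_{j+1}(\ell)$, then
$$\mathrm{Var}_j\int F_\ell\,d\ell\le C2^{-jd}\int\mathbb E_jF_\ell^2\,d\ell .$$
Since $\varphi_\sigma^2\le\varphi_\sigma/\sigma$ and $\varphi_\sigma'^2\le C\varphi_\sigma/\sigma^3$, we obtain
$$\mathrm{Var}_jf_{j+1}\le C\vartheta f_j,\qquad \mathrm{Var}_jf'_{j+1}\le C\vartheta\sigma^{-2}f_j .\tag{S2}$$

**Hellinger increments.** By (S2),
$$\mathbb E_j\big(\sqrt{f_{j+1}}-\sqrt{f_j}\big)^2\le\min\{\mathrm{Var}_j(f_{j+1})/f_j,\ 2f_j\}\le C\min(\vartheta,f_j).\tag{S3}$$

**Fisher information increments.** Let $g$ be any mixture of translates of $\varphi_\sigma$. Let $z$ be the standardized distance from $y$ to the centre of a component, drawn from its posterior given $y$. Then $\mathbb Ee^{z^2/2}=1/(\sqrt{2\pi}\,\sigma g(y))$, and Jensen's inequality gives
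$$(g'/g)^2\le\sigma^{-2}\,\mathbb Ez^2\le2\sigma^{-2}\log\frac{e}{\sigma g}.\tag{S4}$$

Put $S_j=f_j'/f_j$ and $\Lambda=\log(e/(\sigma f_j))\ge1$. The martingale property gives
$$\mathbb E_j[f_{j+1}S_{j+1}^2]-f_jS_j^2=\mathbb E_j\frac{(f'_{j+1}-S_jf_{j+1})^2}{f_{j+1}} .\tag{S5}$$
The variable $f'_{j+1}-S_jf_{j+1}$ has conditional mean zero. By (S2) and (S4), its conditional variance is at most $C\vartheta\sigma^{-2}\Lambda f_j$. So the event $\{f_{j+1}\ge f_j/2\}$ contributes at most $C\vartheta\sigma^{-2}\Lambda$ to (S5).

The complementary event has conditional probability at most $C\vartheta/f_j$, by Chebyshev's inequality. The function $x\log(e/(\sigma x))$ is increasing and concave on $(0,1/\sigma]$. On this event, (S4) therefore bounds $f_{j+1}(S_{j+1}-S_j)^2$ by $C\sigma^{-2}\Lambda f_j$. The contribution is again at most $C\vartheta\sigma^{-2}\Lambda$.

Concavity and (S4) also bound the left side of (S5) by $2\sigma^{-2}\Lambda f_j$. Hence, for small $\eta>0$, (S5) is at most
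$$C\sigma^{-2}\Lambda\min(\vartheta,f_j)\le C\sigma^{-2-\eta}\vartheta^{1-2\eta}f_j^{\eta}.$$

**Conclusion.** Integrate this bound and (S3) over $y$, and use (S1). For every $b\in(0,d/\nu-1)$,
$$\mathbb E\big\|\sqrt{f_{j+1}}-\sqrt{f_j}\big\|_2^2\le C\sigma_j^b,\qquad \mathbb EI(f_{j+1})-\mathbb EI(f_j)\le C\sigma_j^{b-2}.$$
Also $I(f_0)\le\sigma_0^{-2}$. Thus $\sqrt{f_j}$ converges in mean square to a limit $\sqrt f$, with $\mathbb E\|\sqrt f-\sqrt{f_j}\|_2^2\le C\sigma_j^b$. Since $f_j\,dy\to\mu_w$ weakly in probability, $f$ is the density of $\mu_w$.

For any density $g$, we have $\|\sqrt g-\sqrt{g(\cdot-u)}\|_2^2\le u^2I(g)/4$. If $b<2$, choose $j$ with $\sigma_j\asymp|u|$. Then
$$\mathbb EH(u)\le C(\sigma_j^b+u^2\sigma_j^{b-2})\le C|u|^b .$$
If $\nu<d/3$, we may take $b>2$ above, so $\sup_j\mathbb EI(f_j)<\infty$. Lower semicontinuity and Fatou's lemma give $\mathbb EI(f)<\infty$, and hence $\mathbb EH(u)\le Cu^2$. ∎

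### S1.2 Differentiable fields: $\nu>1$

Let
$$\mathcal E=\{2\le\partial_iw\le3\text{ on }\mathcal S,\text{ for all }i\}.$$
The Cameron–Martin space of $w$ contains a function equal to $2.5\sum_i\ell_i$ on $\mathcal S$. This function lies in the support of the law of $w$ on $C^1(\mathcal S)$, so $\mathbb P(\mathcal E)>0$.

**Localization.** Work on $\mathcal E$. The minimum $y_0$ and the maximum $y_1$ of $w$ occur at the corners $\mathbf 0$ and $\mathbf 1$. Put
$$\delta(y)=\min(y-y_0,\,y_1-y).$$
Then $\delta(w(\ell))$ is comparable to the distance from $\ell$ to the nearer of these corners. For $y_0<y<y_1$, both $\{w<y\}$ and $\{w>y\}$ have volume at least $c\,\delta(y)^d$. The coarea formula and the relative isoperimetric inequality in the cube give $f(y)\ge c\,\delta(y)^{d-1}$.

Take a smooth partition of unity $\{\chi_\rho\}$ on $\mathcal S\setminus\{\mathbf 0,\mathbf 1\}$, indexed by dyadic $\rho\le1$. We choose $\chi_\rho$ supported at distance $\asymp\rho$ from the nearer corner, with derivatives of order $j$ bounded by $C\rho^{-j}$. Let $f_\rho$ be the density of the image of $\chi_\rho\,d\ell$ under $w$.

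The levels with $\delta(y)<2|u|$ contribute at most $C|u|^d\le Cu^2$ to $H(u)$. At any other level, only boundedly many $\rho$ contribute to $f(y)-f(y-u)$, and all are comparable to $\delta(y)$. By Plancherel's theorem,
$$H(u)\le Cu^2+C\sum_{\rho\ge c|u|}\rho^{1-d}\int\min(1,u^2\xi^2)\,|\widehat f_\rho(\xi)|^2d\xi,\tag{S6}$$
where $\widehat f_\rho(\xi)=\int_{\mathcal S}\chi_\rho e^{i\xi w}$.

We claim that, for every $\eta>0$ and $|\xi|\ge1$,
$$\mathbb E\big[|\widehat f_\rho(\xi)|^21_{\mathcal E}\big]\le C|\xi|^\eta\big(\rho^{2d-4}\xi^{-4}+\rho^d|\xi|^{-1-a_0}\big).\tag{S7}$$
We also have $|\widehat f_\rho|^2\le C\rho^{2d}$, and
$$\min(\rho^{2d},\rho^{2d-4}\xi^{-4})\le\rho^{2d-3}|\xi|^{-3}\le\rho^{d-1}|\xi|^{-3}.$$
So the expectation in (S7) is at most $C\rho^{d-1}(1+|\xi|)^{\eta-1-a}$ for all $\xi$. Then (S6) gives
$$\mathbb E[H(u)1_{\mathcal E}]\le C|u|^{a-\eta}\log(1/|u|),$$
which proves the proposition.

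**Proof of (S7).** Fix a small $\gamma\in(0,1/2)$ and put $\Omega=|\xi|^\gamma$. Write $w=w_0+w_1$, where the independent fields $w_0$ and $w_1$ carry the frequencies below and above $\Omega$.

For small $c>0$, the gradient $\nabla w_1$ has variance at most $C\Omega^{-2c}$, and its increments have variance at most $C\Omega^{-2c}|\ell-\ell'|^{2c}$. Kolmogorov's criterion with high moments gives $\sup_{\mathcal S}|\nabla w_1|\le1$ w.o.p. as $1/|\xi|\to0$. In the same way, the derivatives of $w_0$ up to order three are w.o.p. bounded by $\Omega^5$ on $\mathcal S$.

It thus suffices to bound $\mathbb E[|\widehat f_\rho(\xi)|^2\mid w_0]$ when $w_0$ obeys these derivative bounds and $\partial_iw_0\ge1$ for all $i$.

Let $\mathbf K$ be the sum of the points of a Poisson process on $\mathbb R^d$ with intensity $\xi^2\varrho(\omega)1\{|\omega|>\Omega\}$. Then
$$\mathbb Ee^{i\xi(w_1(\ell)-w_1(\ell'))}=\exp\Big\{-\xi^2\int_{|\omega|>\Omega}\big(1-\cos\omega\cdot(\ell-\ell')\big)\varrho(\omega)\,d\omega\Big\}=\mathbb Ee^{i\mathbf K\cdot(\ell-\ell')}.$$
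Consequently,
$$\mathbb E\big[|\widehat f_\rho(\xi)|^2\mid w_0\big]=\mathbb E|A(\mathbf K)|^2,\qquad A(\mathbf k)=\int_{\mathcal S}\chi_\rho\,e^{i(\xi w_0+\mathbf k\cdot\ell)}d\ell .$$
Here $|A|\le C\rho^d$ and $\|A\|_2^2\le C\rho^d$.

Call a Poisson point *large* if $|\omega|>|\xi|^{1-\gamma}$. By the Mecke formula, the event that a large point exists contributes at most
$$\xi^2\int_{|\omega|>|\xi|^{1-\gamma}}\varrho(\omega)\,\mathbb E|A(\mathbf K+\omega)|^2d\omega\le C\rho^d|\xi|^{2-(1-\gamma)(2\nu+d)} .$$
This gives the second term of (S7).

The sum of the remaining points has mean zero, variance at most $C\xi^2\Omega^{2-2\nu}$, and jumps at most $|\xi|^{1-\gamma}$. By Bernstein's inequality, its norm is w.o.p. at most $|\xi|/2$.

For $|\mathbf k|\le|\xi|/2$, every partial derivative of $w_0+\mathbf k\cdot\ell/\xi$ is at least $1/2$. Integrate $A(\mathbf k)$ by parts in the first coordinate, and then integrate each resulting term by parts in the second. The integrals over the cube, over its faces, and over its faces of codimension two are each at most $C\Omega^{10}\rho^{d-2}\xi^{-2}$. This gives the first term of (S7). Taking $\gamma$ small in terms of $\eta$ completes the proof. ∎

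## S2 Proof of Proposition 4.2

It suffices to treat small $\eta$. Let $\pi$ be a finitely supported signed measure. Cauchy–Schwarz in the frequency domain gives
$$\Big(\int g\,d\pi\Big)^2\le C\|g\|^2_{H^{\nu+d/2}}\ \mathrm{Var}\int w\,d\pi ,\tag{S8}$$
where the norm is the Sobolev norm. A smooth bump of height one and width $r$ has squared norm at most $Cr^{-2\nu}$.

**Mass of intervals.** We use the classical local nondeterminism argument (Berman, 1973; Pitt, 1978). By (S8), the variance of $w(\ell)$ given its values at points at distance at least $r$ is at least $cr^{2\nu}$.

Let $J$ range over a partition of $\mathbb R$ into intervals of length $t$. Conditioning successively, for every integer $p\ge2$,
$$\sum_J\mathbb E\,\mu_w(J)^p\le\int_{\mathcal S^p}\prod_{i=2}^p\frac{Ct}{\min_{j<i}|\ell_i-\ell_j|^\nu}\le C_p\,t^{p-1},$$
because $\nu<d$. Markov's inequality with large $p$ gives the first assertion.

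**Energy in a band.** Divide $\mathcal S$ into cubes of side $r\asymp t^{(1+\eta)/\min(\nu,1)}$. Place in cube $j$ a rescaled copy $\chi_j$ of a fixed nonzero smooth bump with values in $[0,1]$. Disjoint supports and scaling give
$$\Big\|\sum_jc_j\chi_j\Big\|^2_{H^{\nu+d/2}}\le Cr^{-2\nu}\sum_jc_j^2 .$$
By (S8), the covariance of $w$ dominates $\beta^2\sum_j\chi_j\otimes\chi_j$ with $\beta=cr^\nu$. We may therefore write
$$w=w_0+\beta\sum_jg_j\chi_j ,$$
where the $g_j$ are i.i.d. standard normal and independent of $w_0$.

The field $w$ is Hölder of every order below $\min(\nu,1)$, and its Hölder norms have all moments. So w.o.p. it oscillates by at most $t^{1+\eta/2}$ on each cube. Also, $\max_j|g_j|\le t^{-\eta/2}$ w.o.p. Hence, w.o.p., $w_0$ oscillates by $o(t)$ on each cube, and $\mu_{w_0}$ gives mass at most $Ct^{1-\eta}$ to every interval of length $t$. Fix such a $w_0$.

Let $\tilde w$ be obtained by truncating each $g_j$ at $\pm t^{-\eta/2}$. Then $\tilde w=w$ w.o.p., and $\mu_{\tilde w}$ obeys the same interval bound for every value of $g$. Let $F(g)$ be the $L^2$ norm of $\widehat\mu_{\tilde w}$ on $[1/(2t),1/t]$.

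For $\xi$ in this band, $\widehat\mu_{\tilde w}(\xi)$ is a sum of $r^{-d}$ independent terms, one per cube. For $|g_j|<1$, the derivative of term $j$ in $g_j$ is $i\xi\beta\int\chi_je^{i\xi\tilde w}$. The phase $\xi\tilde w$ stays within $o(1)$ of a constant there, so the term has variance at least $c(\beta/t)^2r^{2d}$. Therefore
$$\mathbb EF^2\ge V:=c\,\beta^2r^dt^{-3}\asymp t^{a_0+\eta(a_0+3)} .$$

Next, for real $u\in L^2(\mathcal S)$, Schur's test gives
$$\int_{|\xi|\le1/t}\Big|\int ue^{i\xi\tilde w}\Big|^2d\xi\le C\iint u(\ell)u(\ell')\,\varphi_t\big(\tilde w(\ell)-\tilde w(\ell')\big)\le Ct^{-\eta}\|u\|_2^2 .$$
Taking $u=\sum_jc_j\chi_j$ shows that the squared Lipschitz constant of $F$ is at most
$$C(\beta/t)^2r^dt^{-\eta}\le Ct^{1-\eta}V .$$
The Gaussian Poincaré and concentration inequalities give $F^2\ge V/4$, except with probability $\exp(-ct^{\eta-1})$. As $\eta$ is arbitrary, the second assertion follows. ∎

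## S3 Proof of Theorem 3.1

### S3.1 Lower bound

Let $H_\tau$ be the analogue of $H$ for $g=f*\varphi_\tau$. By data processing, $H_\tau\le H$. For $\tau>0$,
$$g'(y)=\tfrac12\int\varphi_\tau'(x)\{f(y-x)-f(y+x)\}\,dx .$$
Factor the difference into the difference and the sum of the square roots, and apply Cauchy–Schwarz. This yields
$$I(g)\le\int\varphi_\tau(x)\,x^2\tau^{-4}H(2x)\,dx .$$
Proposition 4.1 then gives
$$\mathbb E[H_\tau(u)1_{\mathcal E}]\le C\min(|u|^b,\ u^2\tau^{b-2}).\tag{S9}$$

Choose $h$ with $1/h$ an integer and $h^2\asymp r_n(b)$. Then $nh^D\min(h^b,h^2\tau^{b-2})\le C$. Fix a nonzero smooth $G$ supported in $(0,1)^D$, with $\int G=0$, $|G|\le1$ and $|\partial_jG|\le1$. For $\varepsilon\le1/4$, the functions
$$m_z(x)=\tfrac34\sum_jx_j+\varepsilon h\sum_{\mathbf c}z_{\mathbf c}\,G(x/h-\mathbf c),\qquad z_{\mathbf c}\in\{0,1\},$$
belong to $\mathcal M_+$. Here $\mathbf c$ ranges over $\{0,\dots,1/h-1\}^D$.

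Given $w$, the pairs $(X_i,Y_i)$ are i.i.d. Changing one coordinate of $z$ moves their joint law by a squared Hellinger distance of at most
$$T(w)=nh^D\int H_\tau(\varepsilon hG(x))\,dx .$$
By (S9), $\mathbb E[T1_{\mathcal E}]\le C\varepsilon^b$. Fix $\varepsilon$ so small that $T\le1/4$ on a subset of $\mathcal E$ of probability at least $\mathbb P(\mathcal E)/2$. For these $w$, neighbouring laws are within $1/2$ in total variation.

The bumps are orthogonal to one another and to constants. By Bessel's inequality, the ISE is at least the sum of the squared errors along the $h^{-D}$ normalized bumps. For the above $w$, the two-point bound shows that each of these has conditional mean at least $c\varepsilon^2h^{D+2}$, on average over $z$. This is Assouad's argument (Tsybakov, 2009, Section 2.7.2). Summing over the bumps and integrating over $w$ gives an average risk of at least $ch^2$. ∎

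### S3.2 Upper bound

Given $w$, the standard i.i.d. bound for the regressogram applies (Györfi et al., 2002, Theorem 4.3). Averaging over $w$ gives the risk $Cn^{-2/(D+2)}$. This suffices if $a=2$ or $\tau>n^{-\eta}$.

Now let $a<2$ and $\tau\le n^{-\eta}$. Then $d=2$, $\nu<3/2$ and $a=a_0\ge1$, so Proposition 4.2 applies. Choose $h^2\asymp r_n(a)$ with $1/h$ an integer. Put $t_*=\max(\tau,h)$ and $N=nh^D$. The definition of $r_n(a)$ gives
$$N\ge ch^{-2}t_*^{2-a}\ge c/h,\qquad nh^{1+a}\ge c .\tag{S10}$$

Divide the data into $\lceil CL\rceil$ batches of equal size. W.o.p., each batch has at least $cN/L$ points in each cube, and $\sup_{\mathcal S}|w|\le L$.

Say that $\tilde m$ has *error at most $u$* if it is constant on the cubes and $m-\tilde m$ is uniformly within $u$ of a constant. W.o.p., the regressogram of the first batch has error at most $Dh+L^CN^{-1/2}\le h^{1/3}$.

Suppose $\tilde m$ has error at most $u$, with $n^\eta h\le u\le h^{1/3}$. We show that one refinement at scale $t=\max(\tau,Lu)$ has, w.o.p., error at most $u/2$. Condition on $w$ and on the earlier batches.

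**The residuals.** Write $U=e(X)+\epsilon$, with $|e|\le u$. Here $\epsilon$ is independent of $X$, and its density $p$ is a translate of $\mu_w*N(0,\tau^2+t^2)$. Put $\psi_0=-\kappa_t*p'$ and $J=\|\psi_0\|_2^2$. Convolution with $\kappa_t$ is the orthogonal projection onto the frequencies $|\xi|\le1/t$. Since $1/n\le t\le n^{-c}$ and $\tau\le t$, Proposition 4.2 gives, w.o.p.,
$$\|p\|_\infty\le n^{\eta/4},\qquad J\ge n^{-\eta/4}t^{a-2}.$$

**The estimated score.** A shift by at most $u$ changes a function with frequencies in $[-1/t,1/t]$ by at most $u/t\le1/L$ times its $L^2$ norm. The mean of $\psi$ is an average of such shifts of $\psi_0$. Hence $\|\mathbb E\psi-\psi_0\|_2\le\sqrt J/L$.

Since $\|\kappa_t'\|_2^2\le t^{-3}$, McDiarmid's inequality gives, w.o.p.,
$$\|\psi-\mathbb E\psi\|_2^2\le\frac{L^C}{nt^3}\le\frac{L^Cn^{\eta/4}}{nt^{1+a}}\,J=o(J).$$
The last step uses $t\ge n^\eta h$ and (S10). Thus $\|\psi-\psi_0\|_2=o(\sqrt J)$ and $\|\psi\|_2^2=(1+o(1))J$.

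**The update.** Let $\Phi(x)=\int\psi(y)p(y-x)\,dy$. Uniformly for $|x|\le u$,
$$\Phi'(x)=\langle\psi,\psi_0(\cdot-x)\rangle=(1+o(1))J .$$
So, given $\psi$ and $X$, the variable $\psi(U)/\|\psi\|_2^2$ has mean $\text{const}+e(X)+o(u)$. Its second moment is at most $2\|p\|_\infty/J$. It is bounded by $C(tJ)^{-1/2}$, because $\|\psi\|_\infty\le t^{-1/2}\|\psi\|_2$.

Apply Bernstein's inequality and use $Nt\ge c$. W.o.p., every cube average is within
$$L^Cn^{\eta/8}(NJ)^{-1/2}\le L^Cn^{\eta/4}h\,(t/t_*)^{1-a/2}\le L^Cn^{\eta/4}\sqrt{hu}=o(u)$$
of its mean. Here we used (S10), $1\le t/t_*\le Lu/h$ and $a\ge1$. Finally, $e$ oscillates by at most $Dh=o(u)$ on each cube. The new error is therefore $o(u)$, and in particular at most $u/2$ for large $n$.

Start from $u=h^{1/3}$ and halve $u$ at each step. After $O(L)$ steps, the error is w.o.p. at most $n^\eta h$. The truncated estimator has bounded loss, so its risk is at most $Cn^{2\eta}r_n(a)$. As $\eta$ is arbitrary, this proves part (b). ∎

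## S4 Proof of Theorem 3.2

By convexity, it suffices to treat one tree. Truncation bounds the loss, so we may take $n$ large and discard events of probability $O(n^{-5})$. Put $v=k/n$. Condition on the locations, and let $\Sigma_0$ be the covariance matrix of the error vector $\epsilon=(w(\ell_i)+\epsilon_i^*)_i$.

### S4.1 The working precision matrix

**Lemma S1.** With probability $1-O(n^{-5})$ over the resampling, the weight matrix of the tree can be replaced by a matrix $Q$, depending only on the locations and the resampling, such that
$$0\preceq Q\preceq\mathbf I,\qquad Q\mathbf 1=0,\qquad \operatorname{tr}Q\ge n/L^2,\qquad \|Q^{1/2}\Sigma_0Q^{1/2}\|\le Cs^2 .$$
The replacement changes no split, and changes the fit only by a constant.

*Proof.* Split a field with the working Matérn covariance at an integer frequency $\Omega\asymp n^{1/d}$. The high-frequency part has variance at most $C\Omega^{-2\nu}$. On each cube of side $1/\Omega$, approximate the low-frequency part by its Taylor polynomial of degree $p-1$, where $p>\nu$ is a fixed integer. The remainder has variance at most
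$$C\int_{|\omega|\le\Omega}(|\omega|/\Omega)^{2p}(1+|\omega|)^{-2\nu-d}\,d\omega\le C\Omega^{-2\nu}.$$

Choose $\Omega$ so that these piecewise polynomials form a space of dimension at most $n/4$. Then all but the largest $n/4$ eigenvalues of $\mathbf C$ sum to at most $Cn^{1-2\nu/d}$. So at least $n/2$ eigenvalues are at most $Cs^2$. The matrix $Q_0=s^2\Sigma^{-1}$ therefore satisfies $Q_0\preceq\mathbf I$ and $\operatorname{tr}Q_0\ge cn$. Comparing spectral densities gives $\Sigma_0\preceq C\Sigma$.

Let $Q_1$ be the resampled version of $Q_0$, or $Q_0$ itself if there is no resampling. The resampled trace is a sum of $n$ i.i.d. variables in $[0,1]$, with total mean $\operatorname{tr}Q_0$. W.o.p., it is at least $cn/2$, and no bootstrap count exceeds $L$. Then $Q_2=Q_1/L\preceq Q_0$.

Every fit contains an intercept. Minimizing over it replaces $Q_2$ by
$$Q=Q_2-\frac{Q_2\mathbf 1\mathbf 1^\top Q_2}{\mathbf 1^\top Q_2\mathbf 1},$$
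with $Q=Q_2$ if $Q_2\mathbf 1=0$. This lowers the trace by at most one. Finally,
$$\|Q^{1/2}\Sigma_0Q^{1/2}\|=\|\Sigma_0^{1/2}Q\Sigma_0^{1/2}\|\le\|\Sigma_0^{1/2}Q_0\Sigma_0^{1/2}\|\le Cs^2 .\qquad∎$$

Fix $Q$. From now on $s$ enters only through the last bound of Lemma S1. We may assume $s\ge n^{-2}$, since raising $s$ to this value does not change the order of (3).

Define
$$\langle f,g\rangle_Q=\frac{f(\mathbf X)^\top Q\,g(\mathbf X)}{\operatorname{tr}Q},\qquad B(f,g)=\langle f,g\rangle_Q-\mathrm{Cov}(f,g).$$
Covariances and standard deviations (sd) refer to the uniform law on $[0,1]^D$. Both forms are unchanged when constants are added to $f$ or $g$. We use the same bracket for vectors.

### S4.2 Estimation error

Call the covariate sample *regular* if the following two conditions hold.

- Every box with $|A|\ge v/4$ contains between $n|A|/2$ and $2n|A|$ points.
- In each coordinate, all spacings lie between $n^{-8}$ and $L^2/n$.

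By Chernoff bounds over a fine grid of boxes and elementary spacing bounds, the sample is regular with probability $1-O(n^{-5})$. A box with at least $k$ points then has volume at least $v/2$.

Call a family of disjoint boxes *proper* if each has volume at least $v/2$ and has its faces at cut points or on the boundary. On a regular sample, every partition considered by the algorithm is proper.

**Lemma S2.** With probability $1-O(n^{-5})$, the following holds. Let $f$ vanish outside a proper family of $t_f$ boxes of total volume $p_f$. On each box, let $f$ equal a constant, or $m$ minus a constant. Let $g$ be another such function. If $|f|\le\alpha$ and $|g|\le\beta$ with $\alpha,\beta\in[n^{-3},n]$, then
$$|B(f,g)|\le CL^3\alpha\beta\sqrt{(t_f+t_g)\min(p_f,p_g)/n}.$$

*Proof.* We may take $\alpha$ and $\beta$ to be powers of two. Shrink the boxes to the grid $n^{-20}\mathbb Z$, and round the constants to this grid. On a regular sample no box loses a point, and $B$ changes by $O(n^{-17})$, which is negligible. We are left with a deterministic family of at most $n^{C(t_f+t_g)}$ pairs for each $(t_f,t_g)$. All their boxes have volume at least $v/4$.

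By symmetry, let $p_g\le p_f$. Put $u=C(t_f+t_g)L$ with $C$ large, and let $\bar f,\bar g$ be the centred functions. Since $Q\mathbf 1=0$,
$$\operatorname{tr}(Q)\,B(f,g)=\sum_iQ_{ii}\{\bar f\bar g(X_i)-\mathrm{Cov}(f,g)\}+\sum_{i\ne j}Q_{ij}\bar f(X_i)\bar g(X_j).$$

Bernstein's inequality and a union bound show that the first sum is at most $C\alpha\beta(\sqrt{np_gu}+u)$ in absolute value, for all pairs. On a regular sample it is also at most $C\alpha\beta np_g$. The smaller of these two bounds is at most $C\alpha\beta\sqrt{np_gu}$.

For the second sum we use the inequality of de la Peña and Montgomery-Smith (1995). For Banach-valued kernels $F_{ij}$ and an independent copy $\mathbf X'$, it states that
$$\mathbb P\Big(\Big\|\sum_{i\ne j}F_{ij}(X_i,X_j)\Big\|\ge x\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}F_{ij}(X_i,X_j')\Big\|\ge x\Big),$$
with a universal $C$. Apply it to the maximum over all pairs, each divided by $\alpha\beta\sqrt{np_gu}$.

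When $\mathbf X'$ is regular, the vector $(\sum_{j\ne i}Q_{ij}\bar g(X_j'))_i$ has norm at most $C\beta\sqrt{np_g}$ for every $g$. Given $\mathbf X'$, Hoeffding's inequality bounds the decoupled sum by $C\alpha\beta\sqrt{np_gu}$, except with probability $2e^{-u}$. Take a union bound and divide by $\operatorname{tr}Q$. ∎

We draw three consequences. Let $g$ be constant on the cells of a proper partition with at most $2t$ cells, centred and with $\mathrm{sd}(g)=1$. Let $f$ be as in Lemma S2, on at most $2t$ boxes, with $|f|\le\alpha_A\le n/2$ on box $A$.

Group the cells of $g$ by the dyadic size of $|g|$, putting all values below $n^{-3}$ in one group. This gives $O(L)$ groups, whose heights $\beta_l$ and volumes $p_l$ satisfy $\sum_l\beta_l^2p_l\le C$. Group the boxes of $f$ by $\alpha_A$ in the same way. For any pair of groups,
$$(t_f+t_g)\min(p_f,p_g)\le\min\{4p_fp_g/v,\ 4tp_g\}.$$
Summing Lemma S2 over the pairs, with Cauchy–Schwarz, gives
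$$|B(f,g)|\le CL^4\min\Big\{\Big(\frac1k\sum_A|A|\alpha_A^2\Big)^{1/2},\ \sqrt{t/n}\,\max_A\alpha_A\Big\}+CL^4n^{-3}.\tag{S11}$$

Since $k\ge L^{11}$, any two step functions $g,g'$ on proper partitions therefore satisfy
$$|B(g,g')|\le\tfrac12\,\mathrm{sd}(g)\,\mathrm{sd}(g').\tag{S12}$$

Given $\mathbf X$, the vector $Q^{1/2}\epsilon$ is Gaussian with covariance at most $Cs^2\mathbf I$. There are at most $n^{Ct}$ proper partitions with at most $2t$ cells, and each defines a subspace of dimension at most $2t$. A chi-squared tail bound, a union bound and (S12) give, with probability $1-O(n^{-5})$ and for all $t$ and all such $g$,
$$|\langle\epsilon,g\rangle_Q|\le CL^2s\sqrt{t/n}\ \mathrm{sd}(g).\tag{S13}$$

### S4.3 Accuracy of the split criterion

Work on the events above. Let $\mathcal P$ be a proper partition with $t$ cells, each labelled *active* or *retired*. Let $m_{\mathcal P}$ be the cellwise mean of $m$. Put
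$$W=\sum_{A\text{ retired}}|A|\,\mathrm{osc}(A)^2,\qquad M=\max_{A\text{ active}}\mathrm{osc}(A),$$
with $M=0$ if no cell is active, and define
$$\zeta^2=L^8\Big\{\frac Wk+\frac{t\,(M^2+s^2)}n\Big\}.$$

Say that a cell $A$ is *badly cut* if it has an admissible cut with $\Delta\ge(\lambda/2)|A|\,\mathrm{osc}(A)^2$, but DART selects one with $\Delta<(\lambda/32)|A|\,\mathrm{osc}(A)^2$.

**Lemma S3.** We have $\mathrm{sd}(\hat m_{\mathcal P}-m_{\mathcal P})\le C\zeta$ and
$$\sum_{A\text{ badly cut}}|A|\,\mathrm{osc}(A)^2\le C\zeta^2 .$$

*Proof.* Apply the first bound in (S11) to the retired part of $m-m_{\mathcal P}$, and the second to its active part. Together with (S13), this gives
$$|B(m-m_{\mathcal P},g)|+|\langle\epsilon,g\rangle_Q|\le C\zeta\,\mathrm{sd}(g)\tag{S14}$$
for every step function $g$ on a proper partition with at most $2t$ cells.

Take $g=\hat m_{\mathcal P}-m_{\mathcal P}$, so that $\mathrm{Cov}(m-m_{\mathcal P},g)=0$. The normal equations and (S12) give
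$$\tfrac12\mathrm{sd}(g)^2\le\langle g,g\rangle_Q=B(m-m_{\mathcal P},g)+\langle\epsilon,g\rangle_Q .$$
With (S14), this proves the first claim.

Associate with each cut of $A$ its Haar function $\phi$. This function is constant on each child, vanishes outside $A$, and has mean zero and unit norm. Then $\Delta=\mathrm{Cov}(m,\phi)^2$, and the DART criterion is proportional to
$$\frac{\langle Y-\hat m_{\mathcal P},\phi\rangle_Q^2}{\min_g\langle\phi-g,\phi-g\rangle_Q}.$$
The minimum is over step functions on $\mathcal P$. Since $\phi$ is uncorrelated with all of them, (S12) puts the denominator in $[1/2,3/2]$.

Define
$$e(\phi)=\langle Y-\hat m_{\mathcal P},\phi\rangle_Q-\mathrm{Cov}(m,\phi)=B(m-m_{\mathcal P},\phi)+B(m_{\mathcal P}-\hat m_{\mathcal P},\phi)+\langle\epsilon,\phi\rangle_Q .$$
Choose at most one admissible cut per cell. The resulting Haar functions are orthonormal, and their linear combinations are step functions on at most $2t$ cells. By (S12), (S14), the first claim and duality,
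$$\sum_Ae(\phi_A)^2\le C\zeta^2 .$$

In a badly cut cell, let $\phi^*$ be the good cut and $\hat\phi$ the selected one. Comparing their DART criteria gives
$$\sqrt{\Delta^*}\le2\sqrt{\hat\Delta}+|e(\phi^*)|+2|e(\hat\phi)| .$$
Since $2\sqrt{\hat\Delta}\le\sqrt{\Delta^*}/2$, it follows that
$$\lambda|A|\,\mathrm{osc}(A)^2\le C\{e(\phi^*)^2+e(\hat\phi)^2\}.$$
Sum over the badly cut cells. ∎

### S4.4 Approximation error

We label the cells as the tree grows. A cell is retired if its volume is at most $8v/\lambda$, if $m$ is constant on it, or if its parent was retired or badly cut. Every other cell is active.

**Active cells have a good admissible cut.** Any cut satisfies $\Delta\le|A|\min(q,1-q)\,\mathrm{osc}(A)^2$. So the cut in Assumption 4 leaves a fraction at least $\lambda$ on each side.

Every side of an active cell is longer than $v$. Moving this cut to the nearest cut point therefore changes $q$ by at most $CL^2/k=o(1)$, and changes $\sqrt{\Delta/|A|}$ by $o(\mathrm{osc}(A))$. The new cut has gain at least $(\lambda/2)|A|\,\mathrm{osc}(A)^2$. Both children have volume at least $4v$, so the cut is admissible.

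**Good cuts control the oscillation.** Suppose an active cell is split across a side of length $h$ and is not badly cut. The difference of the child means is at most $\min\{\mathrm{osc}(A),h\}$. Hence
$$\min(q,1-q)\ge\lambda/32,\qquad h\ge c\,\mathrm{osc}(A).$$
Both children thus have length at least $c\,\mathrm{osc}(A)$ in the direction of the cut.

Oscillations decrease down the tree, and the root has sides of length at least $\mathrm{osc}/D$. So whenever all the ancestors of a cell $A$ are active and none is badly cut, every side of $A$ is at least $c\,\mathrm{osc}(A)$. For such cells,
$$\mathrm{osc}(A)\le C|A|^{1/D}.\tag{S15}$$
Among them, the cells retired because of their volume are disjoint. Over the whole run they add at most $Cv^{2/D}$ to $W$.

**Size order, $D\ge2$.** Put $\gamma=1-1/L$, which exceeds $1-\lambda/32$ for large $n$. By induction, every active cell has volume at most $2\gamma^r$ after round $r$. Indeed, it either holds at most $n\gamma^r$ points, or has just been produced by a good cut. So active cells survive for at most $L^2+1$ rounds.

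At the start of round $r$,
$$t\le1+\sum_{1\le i<r}\gamma^{-i}\le L\gamma^{-r},\qquad t\le1/v .$$
While an active cell exists, $\gamma^r\ge cv$, and (S15) gives
$$tM^2\le CL\gamma^{-r(1-2/D)}\le CLv^{2/D-1}.$$

Splitting a retired cell cannot increase $W$. By Lemma S3, the badly cut active cells of one round increase $W$ by at most
$$CL^8\,(W+Lv^{2/D}+s^2)/k .$$
Iterating over $L^2+1$ rounds, and using $k\ge L^{11}$, we find that the final partition has
$$W\le C\,(v^{2/D}+L^{10}s^2/k).\tag{S16}$$

**Level order, $D\ge2$.** After round $r$, active cells have volume at most $(1-\lambda/32)^r$. They therefore survive for $O(L)$ rounds. By (S15), $M^2\le C2^{-\theta r}$ for some $\theta\in(0,1]$ depending only on $\lambda$ and $D$. Since $t\le\min(2^r,1/v)$, we have $tM^2\le Cv^{\theta-1}$. The same iteration gives (S16) with $s^2+v^\theta$ in place of $s^2$.

**The case $D=1$.** Every final leaf has fewer than $2k$ points, and so has length at most $4v$. Labelling all final leaves as retired gives $W\le16v^2$, whatever cuts were made.

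**Conclusion.** In every case, no cell of the final partition is active, and $t\le1/v$. By Lemma S3,
$$\mathrm{ISE}(\hat m_{\mathcal P},m)\le2\|m-m_{\mathcal P}\|_2^2+C\zeta^2\le C(W+L^8s^2/k).$$
Centring and truncation do not increase the loss, because $|m-\int m|\le D$. This proves Theorem 3.2. ∎

## S5 Proofs of the corollaries

*Proof of Corollary 3.1.* Since $\mathcal M_+\subseteq\mathcal M_\lambda$, Theorem 3.1(a) bounds the location-blind risk below by $cn^{-\eta}r_n(a)$ for every $\eta>0$. It remains to show that each term of (4) is polynomially smaller than $r_n(a)$.

The first term is at most $\tau^{2a/(D+2)}r_n(a)$. The third is polynomially smaller than $n^{-2/(D+a)}$, because $a>0$. For the second we need
$$(1+2\nu/d)(D+a)>D+2 .$$
This is clear if $a=2$. Otherwise $d=2$, $\nu>2/3$ and $a\ge1$, so the left side exceeds $D+1+4/3$.

In level order with $D=1$, the bound (3) applies unchanged. In level order with $a=2$, take $k\asymp n^{2/(D+2)-\delta'}$ with $\delta'>0$ small. The bias term is of order $n^{-2/(D+2)-2\delta'/D}$. Both $s^2$ and $(k/n)^\theta$ are polynomially small, so the remaining terms are also polynomially smaller than $n^{-2/(D+2)}$. ∎

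*Proof of Corollary 3.2.* Condition on everything except $X_0$. Then $\hat w(\ell_0)-w(\ell_0)$ is a constant, so the conditional mean squared error is at least $\mathrm{ISE}(\hat m,m)$. Apply Theorem 3.1(a). ∎
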